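# Matrix-Vector Complexity of the Proximity Operator of the Matrix Perspective Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The known method for evaluating the proximity operator of the matrix perspective function $\phi$ solves a univariate equation by repeated spectral decompositions. We determine, up to absolute constants, what can be achieved with $k$ matrix-vector products instead. Let $(\Omega^\star,\eta^\star)=\mathbf{prox}_{\gamma\phi}(X,y)$, where $X$ is a symmetric $p\times p$ matrix of spectral norm at most $R$ and $y$ is unrestricted. For $k\ge15$ and $p\ge4k+7$, in exact arithmetic, the optimal worst-case errors are of order

- $R/k$ for the product of $\Omega^\star$ with a unit vector,
- $\min\{R^{3/2}/(\gamma^{1/2}k),\ R/k,\ (\gamma R)^{1/2}\}$ for $\eta^\star$,
- $R^2/(\gamma k)$ for $\phi(\Omega^\star,\eta^\star)$, which for $\gamma=1$ is the root of the univariate equation.

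One deterministic Krylov method attains all three rates. The lower bounds hold for all adaptive randomized algorithms, in a dimension only linear in $k$. They are proved by encoding the determinant of a random orthogonal matrix in the value of the operator.

## 1 Introduction

For $\Omega\in\mathbb S^p$, the space of symmetric $p\times p$ matrices, and $\eta\in\mathbb R^p$, the matrix perspective function is

$$\phi(\Omega,\eta)=\begin{cases}\frac12\eta^T\Omega^\dagger\eta,&\Omega\succeq0,\ \eta\in\operatorname{range}(\Omega),\\ \infty,&\text{otherwise.}\end{cases}$$

We study the cost of evaluating

$$(\Omega^\star,\eta^\star)=\mathbf{prox}_{\gamma\phi}(X,y)=\arg\min_{\Omega,\eta}\Big[\phi(\Omega,\eta)+\frac{\|\Omega-X\|_F^2+\|\eta-y\|^2}{2\gamma}\Big].$$

Won [14] reduced this problem to a univariate equation and solved it by a semismooth Newton method. For $\gamma=1$ the root equals $\mu^\star:=\phi(\Omega^\star,\eta^\star)$, as we recall in Section 2.

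Each Newton step diagonalizes a matrix of order $p+1$. The decomposition can be updated between steps [14, Sect. 3], but the first one still uses all of $X$. For large matrices one would prefer a few products $u\mapsto Xu$. This paper determines how far that approach can go.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $M=M_+-M_-$ is the decomposition of a symmetric matrix into its positive and negative parts. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

### 1.1 The matrix-vector model

An algorithm is given $p$, $R$, $\gamma$, $y$ and a unit vector $v$. It may request $k$ products with an unknown $X\in\mathbb S^p$ satisfying $\|X\|\le R$. Its queries may be adaptive and random, and all other computation is exact and free.

Let $\mathcal E_k^\Omega$ be the infimum of those $\varepsilon$ for which some algorithm, on every input $(X,y,v)$, returns $\Omega^\star v$ to within $\varepsilon$ with probability at least $2/3$. Define $\mathcal E_k^\eta$ and $\mathcal E_k^\mu$ in the same way for $\eta^\star$ and $\mu^\star$. No bound is placed on $y$.

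**Krylov methods.** Compressing a problem to a Krylov subspace is standard for trust-region subproblems [9], for which Carmon and Duchi [6] proved upper and lower bounds. Beckermann, Kressner and Schweitzer [2] treat low-rank updates of matrix functions in a similar way. If $y=0$, then $\Omega^\star=X_+$, and the upper bound $R/k$ follows from classical polynomial approximation of $|x|$ [3]. For general $y$, the matrix whose positive part is needed has unbounded norm. It also depends on the root of an equation whose slope can be arbitrarily small.

**Lower bounds.** A polynomial approximation bound does not by itself constrain algorithms that query outside the Krylov subspace. Chewi et al. [8] reduce adaptive algorithms to block Krylov methods, and Bakshi and Narayanan [1] apply this reduction to low-rank approximation. It requires dimension larger than $k^2$. See [7] for recent work on matrix-vector lower bounds and Krylov simulation. Braverman et al. [5] obtain bounds linear in the dimension for eigenvalue estimation and regression, using positive semidefinite Wishart matrices. We share their idea of choosing an ensemble whose unseen part stays random after each query. Our ensemble is indefinite and is built from the orthogonal group.

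### 1.2 Contributions

**Theorem 1.** *For all $R,\gamma>0$, $k\ge15$ and $p\ge4k+7$,*

$$\mathcal E_k^\Omega\asymp\frac Rk,\qquad \mathcal E_k^\eta\asymp\min\Big\{\frac{R^{3/2}}{\gamma^{1/2}k},\ \frac Rk,\ \sqrt{\gamma R}\Big\},\qquad \mathcal E_k^\mu\asymp\frac{R^2}{\gamma k}.$$

*The upper bounds hold for every $p$ and are attained by the deterministic Algorithm 1.*

Since $p$ products reveal $X$, the theorem has the following consequence.

**Corollary 1.** *There is an absolute constant $c>0$ such that, if $p\ge67$, $\gamma\le R$ and $0<\varepsilon\le c\sqrt{\gamma R}$, then $\Theta(\min\{p,R/\varepsilon\})$ products are necessary and sufficient to compute $\eta^\star$ to within $\varepsilon$.*

For example, take $R=\gamma=1$. Finding only the root $\mu^\star$, to within a sufficiently small multiple of $1/p$, already takes about a quarter of the products needed to read the whole matrix.

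We know of no earlier bounds for this operator in this model. The proof supplies 1) a stability theorem for the operator that is uniform in $y$; 2) a random matrix of order $4k+6$ for which $k$ products cannot determine one entry of the positive part to within a small multiple of $1/k$; and 3) embeddings that transfer this uncertainty to each output at the optimal rate.

As $\phi$ is positively homogeneous, $\mathbf{prox}_{\gamma\phi}(X,y)=\gamma\,\mathbf{prox}_\phi(X/\gamma,y/\gamma)$, and $\mu^\star$ scales in the same way. **We therefore set $\gamma=1$ in all proofs.**

## 2 Stability of the proximity operator via spectral averaging

We first recall the results we need from [14]. Let $e$ be the last coordinate vector of $\mathbb R^{p+1}$, put $b=y/\sqrt2$, and define

$$C(\mu)=\begin{bmatrix}-X&b\\ b^T&1-\mu\end{bmatrix},\qquad F(\mu)=e^TC(\mu)_+e=\int x_+\,d\nu_\mu(x).$$

Here $\nu_\mu$ is the spectral probability measure of $C(\mu)$ at $e$. The function $F$ is nonincreasing and 1-Lipschitz. By [14, Thms. 1 and 2], the equation $F(\mu)=1$ has a unique root $\mu^\star$, which is nonnegative. With $w=y-\eta^\star$,

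$$U^\star:=C(\mu^\star)_+=\begin{bmatrix}\Omega^\star-X&w/\sqrt2\\ w^T/\sqrt2&1\end{bmatrix},\qquad C(\mu^\star)_-=\begin{bmatrix}\Omega^\star&-\eta^\star/\sqrt2\\ -\eta^{\star T}/\sqrt2&\mu^\star\end{bmatrix}.\tag{1}$$

By [14, Lemma A.1], for almost every $\mu$ and with $0/0=0$,

$$-F'(\mu)=\iint\frac{x_++x'_+}{|x|+|x'|}\,d\nu_\mu(x)\,d\nu_\mu(x')\ \ge\ \nu_\mu((0,\infty))^2.\tag{2}$$

The two matrices in (1) have product zero. Writing $S=\Omega^\star-X-\frac12ww^T$, this gives

$$\eta^\star=\Omega^\star w,\qquad \mu^\star=\tfrac12w^T(y-w),\qquad \Omega^\star S=0.$$

In particular $\mu^\star=\phi(\Omega^\star,\eta^\star)$ and $\mu^\star\le\|b\|^2/4$.

The matrix $S$ is a Schur complement of $U^\star$, so $S\succeq0$. Hence $S=(X+\frac12ww^T)_-$ and $\|S\|\le R$. From $y=w+\Omega^\star w$ we obtain

$$\big\|w+\tfrac12\|w\|^2w-y\big\|=\|(X+S)w\|\le2R\|w\|.\tag{3}$$

We also use the spectral averaging formula for rank-one perturbations [12, Ch. 11]. For every nonnegative Borel function $\psi$,

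$$\int_{\mathbb R}\Big(\int\psi\,d\nu_\mu\Big)d\mu=\int_{\mathbb R}\psi(x)\,dx.\tag{4}$$

Its right-hand side does not involve $y$, which is the source of our uniform bounds.

The next two lemmas are proved in the Supplement.

**Lemma 1.** *Let $\ell\ge7$ and $h=R/\ell$. For any set $\Sigma\subset\mathbb R\setminus[-R,R]$ of at most four points, there is a real polynomial $P$ of degree at most $\ell$ such that $P(x)=x_+$ on $\Sigma$ and*

$$|x_+-P(x)|\lesssim h\min\{1,h^2/x^2\},\qquad |x|\le R.$$

**Lemma 2.** *Let $\|X\|\le R$ and $m=\nu_\mu([-R,R])$.*

*(a) We have $m\|b\|^2\le4R^2$.*

*(b) If $R\le1/4$ and $\mu\le\|b\|^2/4$, then $m\le4R$.*

*(c) If $F(\mu)\ge1$, then $\nu_\mu((0,\infty))\ge\kappa:=(1+2R+4\|b\|^{2/3})^{-1}$.*

We now compare two inputs whose Krylov sequences begin in the same way. A tilde marks quantities belonging to $(\tilde X,y)$.

**Theorem 2.** *Let $\ell\ge7$, $h=R/\ell$ and $\|X\|,\|\tilde X\|\le R$. If $X^jy=\tilde X^jy$ for $0\le j\le\ell-1$, then*

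$$\|\eta^\star-\tilde\eta^\star\|\lesssim\min\{\sqrt R\,h,\ h,\ \sqrt R\},\qquad |\mu^\star-\tilde\mu^\star|\lesssim Rh.$$

*If a unit vector $v$ also satisfies $X^jv=\tilde X^jv$ for $0\le j\le\ell$, then $\|\Omega^\star v-\tilde\Omega^\star v\|\lesssim h$.*

*Proof.* By symmetry, assume $d:=\mu^\star-\tilde\mu^\star\ge0$. Then $F\ge1\ge\tilde F$ on $I=[\tilde\mu^\star,\mu^\star]$.

*Step 1: comparison at a common $\mu$.* Identify $\mathbb R^p$ with $e^\perp$, and write $K_j(y)=\operatorname{span}\{y,\dots,X^{j-1}y\}$. The matrices $C(\mu)$ and $\tilde C(\mu)$ agree on $\mathbb Re+K_{\ell-1}(y)$, and $C(\mu)^je\in\mathbb Re+K_j(y)$. Hence $P(C(\mu))e=P(\tilde C(\mu))e$ whenever $\deg P\le\ell$.

Under the additional hypothesis, the two matrices also agree on $K_\ell(v)$. Since $C(\mu)^jv\in\mathbb Re+K_j(y)+K_{j+1}(v)$, the same identity then holds with $v$ in place of $e$.

By interlacing, each of $C(\mu)$ and $\tilde C(\mu)$ has at most two eigenvalues outside $[-R,R]$. For each $\mu$, apply Lemma 1 with these eigenvalues as $\Sigma$. Put

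$$\psi(x)=h\min\{1,h^2/x^2\}\,\mathbf 1_{[-R,R]}(x),$$

and let $m_\mu$ be the larger of $\nu_\mu([-R,R])$ and $\tilde\nu_\mu([-R,R])$. We obtain

$$|F(\mu)-\tilde F(\mu)|\lesssim\int\psi\,d(\nu_\mu+\tilde\nu_\mu)\lesssim hm_\mu,\tag{5}$$

$$\|(C(\mu)_+-\tilde C(\mu)_+)e\|\lesssim h\sqrt{m_\mu},\qquad \|(C(\mu)_+-\tilde C(\mu)_+)v\|\lesssim h,\tag{6}$$

where the last bound uses the hypothesis on $v$.

*Step 2: moving the root.* Although the polynomial depends on $\mu$, the function $\psi$ does not. So (4) and (5) give

$$\int_I(F-1)\,d\mu\le\int_{\mathbb R}|F-\tilde F|\,d\mu\lesssim\int\psi\,dx\le4h^2.\tag{7}$$

The convex function $\Phi(M)=\frac12\|M_+\|_F^2$ has the 1-Lipschitz gradient $M_+$. Therefore

$$\tfrac12\|M'_+-M_+\|_F^2\le\Phi(M')-\Phi(M)-\langle M_+,M'-M\rangle.$$

For $M=C(\mu^\star)$ and $M'=C(\tilde\mu^\star)$, the right-hand side equals $\int_I(F-1)\,d\mu$. Also $\|M'_+-M_+\|_F\le\|M'-M\|_F=d$. Thus

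$$\|C(\tilde\mu^\star)_+-U^\star\|_F\lesssim\min\{h,d\}.$$

Combine this with (1) and with (6) at $\mu=\tilde\mu^\star$. Writing $m=m_{\tilde\mu^\star}\le1$, we get

$$\|\eta^\star-\tilde\eta^\star\|\lesssim h\sqrt m+\min\{h,d\}\lesssim h.\tag{8}$$

The bound on $\Omega^\star v$ follows in the same way, because $Xv=\tilde Xv$.

*Step 3: distance between the roots.* By (2) and Lemma 2(c), $F(\mu)-1\ge\kappa^2(\mu^\star-\mu)$ on $I$. Substituting this into (7), and into (5) at $\tilde\mu^\star$, gives

$$d\lesssim h/\kappa\qquad\text{and}\qquad d\lesssim hm/\kappa^2.$$

There are three cases.

- If $\|b\|^{2/3}\ge\max\{1,R\}$, the second bound and Lemma 2(a) give $d\lesssim hR^2\|b\|^{-2/3}\le Rh$.
- If $\|b\|^{2/3}<\max\{1,R\}$ and $R>1/4$, then $1/\kappa\lesssim R$, and the first bound gives $d\lesssim Rh$.
- Otherwise $\|b\|<1$ and $R\le1/4$, so $\kappa\gtrsim1$. Since $\tilde\mu^\star\le\|b\|^2/4$, Lemma 2(b) gives $m\le4R$. The second bound again yields $d\lesssim Rh$.

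*Step 4: the remaining bounds on $\eta^\star$.* If $R\le1/4$, then $m\le4R$ for every $y$, so (8) and Step 3 give the bound $\sqrt R\,h$. If $R>1/4$, that bound follows from (8) alone.

Finally, let $A(w)=w+\frac12\|w\|^2w$. The identity

$$2\langle\|w\|^2w-\|\tilde w\|^2\tilde w,\ w-\tilde w\rangle=(\|w\|^2+\|\tilde w\|^2)\|w-\tilde w\|^2+(\|w\|^2-\|\tilde w\|^2)^2$$

and (3) imply

$$\tfrac18(\|w\|+\|\tilde w\|)^2\,\|w-\tilde w\|\le\|A(w)-A(\tilde w)\|\le2R(\|w\|+\|\tilde w\|).$$

Since $\|w-\tilde w\|\le\|w\|+\|\tilde w\|$, we conclude that $\|\eta^\star-\tilde\eta^\star\|=\|w-\tilde w\|\le4\sqrt R$. □

## 3 Rate-optimal Krylov algorithm

Theorem 2 lets us replace $X$ by its compression to a Krylov subspace. The compressed problem can then be passed to the method of [14].

---

**Algorithm 1** Compressed proximity operator

*Input:* $y$, $v$, $\gamma$ and an integer $\ell\ge7$

1. Compute $Xy,\dots,X^\ell y$ and $Xv,\dots,X^{\ell+1}v$.
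2. Form an orthonormal basis $Q$ of $K_\ell(y)+K_{\ell+1}(v)$. Form $Q^TXQ$ from the products in line 1.
3. Set $(\Omega_0,\eta_0)\leftarrow\mathbf{prox}_{\gamma\phi}(Q^TXQ,\,Q^Ty)$.

**return** $Q\Omega_0Q^Tv$, $\ Q\eta_0$, $\ \phi(\Omega_0,\eta_0)$

---

*Proof of the upper bounds in Theorem 1.* The matrix $\tilde X=QQ^TXQQ^T$ satisfies all hypotheses of Theorem 2. In a suitable orthonormal basis, $\tilde C(\mu)$ is the direct sum of a zero block and the bordered matrix for line 3. By (1), the algorithm returns $\tilde\Omega^\star v$, $\tilde\eta^\star$ and $\tilde\mu^\star$. It uses $2\ell+1$ products, so we may take $\ell=\lfloor(k-1)/2\rfloor$. □

**Remark 1.** The algorithm does not need to know $R$. If only $\eta^\star$ and $\mu^\star$ are wanted, the vectors involving $v$ can be dropped, and $\ell$ products suffice.

## 4 Lower bounds

### 4.1 A matrix that hides an orientation

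The first lemma is an elementary consequence of the recursive construction of Haar measure by reflections [4, 13]. We claim no novelty for it.

**Lemma 3.** *Let $O$ be a Haar-distributed $n\times n$ orthogonal matrix. If an algorithm makes fewer than $n$ adaptive products with $O$ or $O^T$, then its transcript, including its random seed, is independent of $\det O$.*

*Proof.* Fix the seed. An answer $O^Tu=x$ says that $Ox=u$. So after $j$ queries the transcript specifies $O$ on a subspace $V$ of dimension at most $j$.

We claim that, given the transcript, the restriction $O:V^\perp\to(OV)^\perp$ is a uniformly distributed isometry. This holds for $j=0$. After its known component is subtracted, a new query reveals either nothing, or one column or row of this isometry in bases determined by the past. Given one column or row of a uniform isometry, the induced isometry between the orthogonal complements is again uniform. The claim follows by induction.

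At the end $V^\perp\ne\{0\}$. Composing $O$ with a reflection whose normal lies in $V^\perp$ preserves the conditional law and reverses the determinant. □

We next make the determinant visible in one entry of a positive part. For $k\ge1$, let

$$n=2k+2,\qquad \omega=\frac1{100n},\qquad a=\frac\omega4\asymp\frac1k.$$

Take $O$ as in Lemma 3 and a fixed unit vector $g\in\mathbb R^n$. Put $B=(I-O)/2$ and

$$Z=\begin{bmatrix}0&a&0&0\\ a&0&\sqrt\omega\,g^T&0\\ 0&\sqrt\omega\,g&0&B\\ 0&0&B^T&0\end{bmatrix}\in\mathbb S^{4k+6}.$$

Let $z$ be the first coordinate vector, and write $T=z^TZ_+z$ and $\sigma=\det O$. Note that $\|Z\|\le2$ and $z^TZz=0$, and that $Zz$ does not depend on $O$.

A product with $Z$ costs one product with $O$ and one with $O^T$. By Lemma 3, $k$ such products carry no information about $\sigma$.

**Theorem 3.** *We always have $0\le T\le a/2$. With probability at least $0.9$,*

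$$T\ge a/3\ \text{ if }\sigma=1,\qquad T\le a/8\ \text{ if }\sigma=-1.\tag{9}$$

*Proof.* For $t>0$, let $G(t)=t^2g^T(BB^T+t^2I)^{-1}g\ge0$. Taking Schur complements twice gives

$$z^T(Z-itI)^{-1}z=\frac{i}{t+a^2t/(t^2+\omega G(t))}.$$

Now $x_+=\frac x2+\frac1\pi\int_0^\infty\frac{x^2}{x^2+t^2}\,dt$ and $\frac{x^2}{x^2+t^2}=1-t\operatorname{Im}\frac1{x-it}$. Therefore

$$T=\frac1\pi\int_0^\infty\frac{a^2\,dt}{a^2+t^2+\omega G(t)}\le\frac a2.\tag{10}$$

An orthogonal matrix of even order and determinant $-1$ has the eigenvalue $1$. Draw such a matrix uniformly, and then draw a uniform unit vector $u$ from its fixed space. By invariance under conjugation, $u$ is uniform on the sphere. For $n\ge4$ the density of $g^Tu$ is at most $\sqrt{n/(2\pi)}$. Hence $(g^Tu)^2\ge\omega$ with probability at least $0.9$.

Given $\sigma=-1$, apply this to $O$. Then $B^Tu=0$, so $G(t)\ge(g^Tu)^2\ge\omega$. Since $\omega^2=16a^2$, equation (10) gives $T\le a/(2\sqrt{17})\le a/8$.

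Given $\sigma=1$, apply it to $(I-2gg^T)O$, which is uniform among the orthogonal matrices of determinant $-1$. Now $Ou=u-2(g^Tu)g$, that is, $Bu=(g^Tu)g$. So $g=Bx$ for a vector $x$ with $\|x\|^2\le1/\omega$, and

$$G(t)=t^2x^TB^T(BB^T+t^2I)^{-1}Bx\le t^2/\omega.$$

Equation (10) gives $T\ge a/(2\sqrt2)\ge a/3$. □

**Remark 2.** The alternative between a null vector that overlaps $g$ and a short preimage of $g$ is familiar from the spectral analysis of span programs [11]. Here a single reflection exchanges the two cases.

### 4.2 Embedding the matrix in the proximity operator

We construct inputs in which $y$ and $v$ are deterministic and a product with $X$ costs one product with $Z$. We pad $Z$ with zero rows and columns to reach the required dimension.

In each construction, a fixed affine functional of the output, with Lipschitz constant at most one, separates the two cases of (9) by a gap $\Delta$. An algorithm with error less than $\Delta/2$ would then identify $\sigma$ with probability at least $0.9\cdot\frac23>\frac12$. This contradicts Lemma 3, so the corresponding $\mathcal E_k$ is at least $\Delta/2$.

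**The matrix output.** Take $X=RZ/2$, $y=0$ and $v=z$. Then $\Omega^\star=X_+$ and $z^T\Omega^\star v=RT/2$. Hence $\mathcal E_k^\Omega\gtrsim R/k$.

For the other two outputs, we specify a matrix $C_0\in\mathbb S^{p+1}$ and a unit vector $e$. In a fixed orthonormal basis ending in $e$, we define $X$, $y$ and $\mu_0$ by $C_0=C(\mu_0)$. Then

$$C(\mu)=C_0-(\mu-\mu_0)ee^T.$$

Both $e$ and $C_0e$ will be deterministic, so $y$ and $\mu_0$ are deterministic too. By (1), $U^\star e$ is a known affine function of $\eta^\star$, with Lipschitz constant $1/\sqrt2$.

**The case $R\le3072$.** Let $r=\min\{R,1\}/4\asymp R$ and $\theta=r/100$. Set

$$C_0=\Big[\frac1{1-\theta}\Big]\oplus rZ,\qquad e=(\sqrt{1-\theta},\ \sqrt\theta\,z).$$

Compressing each summand to $e^\perp$ shows that $\|X\|\le\theta/(1-\theta)+2r\le R$. Moreover $\mu_0=0$ and $F(0)=1+\theta rT$.

On $[0,\mu^\star]$ we have $F\ge1$ and $\lambda_{\max}(C(\mu))\le1/(1-\theta)$. Hence $\nu_\mu((0,\infty))\ge1-\theta$. By (2), $\frac12\le-F'\le1$ almost everywhere on this interval, and so

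$$\theta rT\le\mu^\star\le2\theta rT.$$

The two cases of (9) give $\mu^\star\ge\theta ra/3$ and $\mu^\star\le\theta ra/4$, respectively. Thus $\mathcal E_k^\mu\gtrsim R^2/k$.

Next, $(0,z)^TC(0)_+e=\sqrt\theta\,rT$, while

$$\|U^\star-C(0)_+\|\le\mu^\star\le\sqrt\theta\,rT/10.$$

So $(0,z)^TU^\star e$ is at least $0.3\sqrt\theta\,ra$ in the first case of (9), and at most $0.14\sqrt\theta\,ra$ in the second. Thus $\mathcal E_k^\eta\gtrsim R^{3/2}/k$.

**The case $R>3072$.** Here we make $F$ nearly flat, so that a small change in $T$ moves the root a long way. Let $r=R/3$, choose $L\in\{r,r^2\}$, and define

$$\theta=L^{-1/2},\qquad \rho=\min\Big\{\frac r2,\frac1{\theta a}\Big\},\qquad \xi=\theta\rho a\le1,\qquad \alpha=\sqrt{\frac{1-\xi/4}{r}}.$$

Then $\alpha^2\le\theta\le1/32$. Set

$$C_0=\operatorname{diag}(r,-L)\oplus\rho Z,\qquad e=\big(\alpha,\ \sqrt{1-\alpha^2-\theta},\ \sqrt\theta\,z\big).$$

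Before padding, this corresponds to $p=4k+7$. Without the entry $-L$, the matrix $C_0$ has norm $r$. The compression of that entry to $e^\perp$ has norm $L(\alpha^2+\theta)\le2\sqrt L\le2r$. Hence $\|X\|\le R$.

We have

$$F(\mu_0)=\alpha^2r+\theta\rho T=1+\xi\Big(\frac Ta-\frac14\Big)\le\frac54.$$

Let $s=\mu^\star-\mu_0$. On the event (9), $\sigma\,(F(\mu_0)-1)\ge\xi/12$, so $s$ has sign $\sigma$.

To bound $|s|$ from below, consider $|\mu-\mu_0|\le L/8$. The mean of $\nu_\mu$ is at most

$$-L+(L+r)(\alpha^2+\theta)+L/8\le-3L/4.$$

Its variance does not depend on $\mu$ and is at most $\|(C_0+LI)e\|^2\le8L^2\theta$. Chebyshev's inequality gives $\nu_\mu((-L/2,\infty))\le128\theta$.

In (2), the pairs with $x,x'>-L/2$ therefore contribute at most $(128\theta)^2=2^{14}/L$. When $x'\le-L/2$, the integrand is at most $2x_+/L$, and symmetrically when $x\le-L/2$. Consequently

$$-F'(\mu)\le\frac{2^{14}+4F(\mu)}{L}.$$

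Between $\mu_0$ and $\mu^\star$ we have $F\le5/4$. So either $|s|>L/8$, or $\xi/12\le2^{15}|s|/L$. In both cases, on the event (9),

$$\sigma s\ge2^{-19}\xi L.\tag{11}$$

For $L=r^2$ we have $\xi=a/2$, and (11) gives $\mathcal E_k^\mu\gtrsim R^2/k$.

For the vector output take $L=r$, so that $\xi=\min\{a\sqrt r/2,1\}$. Let $u_1$ be the first coordinate vector in the definition of $C_0$. Then $C_0u_1=ru_1$ and $u_1^Te=\alpha$. Every eigenpair $(x,q)$ of $C(\mu^\star)$ satisfies

$$(r-x)\,u_1^Tq=s\alpha\,e^Tq.$$

Summing over the negative eigenvalues, we find

$$u_1^TC(\mu^\star)_-e=s\alpha\int\frac{x_-}{r+x_-}\,d\nu_{\mu^\star}(x).$$

Adding $u_1^TC(\mu^\star)e=\alpha(r-s)$ yields

$$\alpha r-u_1^TU^\star e=s\alpha\int\frac r{r+x_-}\,d\nu_{\mu^\star}(x).$$

On the support of $\nu_{\mu^\star}$ we have $x_-\le r+|s|$. By (11), the right-hand side has sign $\sigma$ and magnitude at least

$$\frac{\alpha r|s|}{2r+|s|}\gtrsim\alpha\xi r\asymp\min\Big\{\frac Rk,\sqrt R\Big\}.$$

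Thus $\mathcal E_k^\eta\gtrsim\min\{R/k,\sqrt R\}$. This completes the proof of Theorem 1. □

## 5 Discussion

The Newton iteration of [14] converges quadratically, yet the worst-case error of any method decreases only like $1/k$ in the number of products, as long as $k\le(p-7)/4$. At moderate accuracy the large spectral decomposition can be avoided, with a number of products that depends on neither $p$ nor $y$. At high accuracy, no algorithm saves more than a constant factor over reading $X$. Small step sizes add a plateau: when $\gamma\ll R$, the worst-case error in $\eta^\star$ stays of order $\sqrt{\gamma R}$ until $k$ reaches order $\sqrt{R/\gamma}$.

These bounds concern a single evaluation on a worst-case input. They leave room for savings from special structure in $X$, from linear solves, or from reusing information across iterations of a proximal algorithm. We have not determined the sharp constants, or the rates for $(p-7)/4<k<p$. Finite-precision behavior, which is understood for Lanczos approximation of matrix functions [10], also remains to be analyzed here.

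# Supplement

## A Proofs

### A.1 Proof of Lemma 1

We use an integral error formula of the classical Hermite type. By scaling, assume $R=1$. Let $q$ be the largest odd integer not exceeding $\ell-2$, so that $q\ge5$ and $q\ge\ell/2$. Consider the polynomial

$$D(x)=\frac{\sin(q\arcsin x)}{qx}=\prod_{j=1}^{(q-1)/2}\Big(1-\frac{x^2}{\sin^2(j\pi/q)}\Big),$$

and put $H(x)=D(x)\prod_{\lambda\in\Sigma}(1-x/\lambda)$. Then $\deg H\le q+3$, and

$$|H(x)|\le16\min\Big\{1,\frac1{q|x|}\Big\},\qquad |x|\le1.\tag{A.1}$$

On the imaginary axis, every factor of $H$ has modulus at least one. Keeping only the factors $j=1,2$ of $D$ gives

$$|H(it)|\ge\Big(1+\frac{q^2t^2}{4\pi^2}\Big)^2.\tag{A.2}$$

For real $x$, define

$$E(x)=\frac1\pi\int_0^\infty\operatorname{Re}\Big[\frac{it}{x-it}\,\frac{H(x)}{H(it)}\Big]dt.$$

The integral converges absolutely by (A.2), and $E$ vanishes on $\Sigma$. Since $x_+=\frac x2+\frac1\pi\int_0^\infty\operatorname{Re}\frac{x}{x-it}\,dt$,

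$$P(x):=x_+-E(x)=\frac x2+\frac1\pi\int_0^\infty\operatorname{Re}\frac{xH(it)-itH(x)}{(x-it)H(it)}\,dt.$$

The numerator vanishes at $x=it$, so the integrand is a real polynomial in $x$ of degree at most $q+2\le\ell$. The integral converges for every real $x$. By Lagrange interpolation at $\ell+1$ fixed points, $P$ is also a polynomial of degree at most $\ell$.

Finally, $|it/(x-it)|\le\min\{1,t/|x|\}$, and (A.2) gives

$$\int_0^\infty\frac{dt}{|H(it)|}\lesssim\frac1q,\qquad \int_0^\infty\frac{t\,dt}{|H(it)|}\lesssim\frac1{q^2}.$$

Together with (A.1), this shows that for $|x|\le1$,

$$|E(x)|\lesssim\min\Big\{1,\frac1{q|x|}\Big\}\min\Big\{\frac1q,\frac1{q^2|x|}\Big\}\lesssim h\min\Big\{1,\frac{h^2}{x^2}\Big\}.\qquad\square$$

### A.2 Proof of Lemma 2

Let $u$ be the projection of $e$ onto the spectral subspace of $C(\mu)$ for $[-R,R]$. Then $\|u\|^2=e^Tu=m$. So $u=(u',m)$ with $\|u'\|\le\sqrt m$, and

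$$C(\mu)u=\big(-Xu'+mb,\ \ b^Tu'+(1-\mu)m\big).$$

(a) Since $\|C(\mu)u\|\le R\sqrt m$, the first block gives $m\|b\|\le2R\sqrt m$. This is the claim.

(b) If $\|b\|^2\ge R$, use (a). Otherwise $\mu\le1/16$. The last coordinate of $C(\mu)u$ equals $u^TC(\mu)u$, which is at most $Rm$. Hence

$$m/2\le(1-\mu-R)m\le\|b\|\sqrt m,$$

and so $m\le4\|b\|^2\le4R$.

(c) Let $\lambda$ be the largest eigenvalue of $C(\mu)$. From $F(\mu)\ge1$ we get $\lambda>0$ and $\nu_\mu((0,\infty))\ge1/\lambda$. This suffices if $\lambda\le2R+\|b\|^{2/3}$.

Otherwise, $((\lambda I+X)^{-1}b,\,1)$ is an eigenvector for $\lambda$, and

$$\|(\lambda I+X)^{-1}b\|\le2\|b\|/\lambda\le2\|b\|^{1/3}.$$

Therefore $\nu_\mu(\{\lambda\})\ge(1+4\|b\|^{2/3})^{-1}\ge\kappa$. □
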